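# Satisficing Regret Minimization in Contextual Bandits: When Is a Constant Bound Attainable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arm set is fixed, constant satisficing regret is attainable in essentially every learnable bandit problem. We ask what remains of this when the available arms change over time, as in contextual bandits, and each step offers some arm that exceeds the satisficing level by $\Delta$. For every online learnable class of reward functions, we show that the answer depends on one obstruction: arbitrarily large pools of equally good arms, any one of which may be the only arm below the level. Without such pools, the minimax satisficing regret is bounded. With them it is $\Theta(\log T)$, apart from boundary cases. We determine the coefficient of $\log T$ within a factor $1+\log\rho$, where $\rho$ is the depth to which pools can be nested. For two-valued classes and for models with sparse exceptions, we determine it exactly. For convex symmetric classes no learnability assumption is needed, and the worst-case growth is constant, logarithmic or linear. We also give a black-box algorithm with explicit constant bounds, including $O(K\log|\mathcal R|/\Delta)$ for a finite class $\mathcal R$ with $K$ arms per step and $\tilde O(d^2/\Delta)$ for linear contextual bandits.

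## 1. Introduction

In many sequential decision problems the goal is to meet a target, and performance beyond it matters little. Simon (1956) called this *satisficing*. In a bandit model the target is a level $S$, and *satisficing regret* adds up the amounts by which the pulled arms' means fall short of $S$. Feng, Ma and Zhu (2024) proved a general theorem about this criterion. If the best arm exceeds $S$, their algorithm SELECT turns any algorithm with standard regret $\tilde O(T^\alpha)$, $\alpha<1$, into one whose expected satisficing regret does not grow with the horizon $T$.

SELECT finds one good arm and keeps it. In many applications no arm can be kept.

- **Cloud Service:** The quality of a configuration depends on the workload. Each new workload presents the operator with new workload–configuration pairs.
- **Procurement:** A buyer needs a given on-time delivery rate. The suppliers bidding on an order differ from one order to the next, and new suppliers keep entering.

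Here the reward function is fixed, but the learner chooses from a changing *menu* of arms. Suppose every menu contains an arm comfortably above the target. For which classes of reward functions is constant satisficing regret still possible, and what is the price otherwise?

### 1.1. Main Contributions

- In Sections 3 and 4 we present SIFT, a black-box algorithm for changing menus. It has constant satisficing regret for every class that is totally bounded in the supremum norm. Under polynomial complexity it needs no knowledge of the gap, and it keeps a sublinear guarantee when the target is unattainable.

- Section 5 contains the main result. We define the *defect rank* $\rho$ of a class. For every online learnable class, the minimax satisficing regret is bounded when $\rho=0$, and logarithmic when $\rho\ge1$, outside boundary cases. Our bounds on the coefficient of $\log T$ are explicit Kullback–Leibler quantities and do not depend on the menu size.

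- In Section 6 we apply these results. A model with $s$ unknown exceptional arms has minimax regret
$$(1+o(1))\,s\,\max_{v\le S}\frac{S-v}{\mathrm{kl}(v,S+\Delta)}\,\log T,$$
however complex its totally bounded base model is. Linear rewards in an infinite-dimensional Hilbert space cost $\Theta(\Delta^{-3}\log T)$. Convex symmetric classes obey a constant–logarithmic–linear trichotomy.

For general classes, a factor $1+\log\rho$ between our upper and lower coefficients remains open. The results are statistical, and we make no claim of computational efficiency.

### 1.2. Related Works

For finitely many fixed arms, bounded regret with a known target goes back to Bubeck et al. (2013), Garivier et al. (2019) and Michel et al. (2023). The closest work to ours is Feng et al. (2024), extended to knapsack constraints by Feng et al. (2026). Zhang et al. (2026) show that change points in the mean rewards force logarithmic satisficing regret. Our rewards never change, but our lower bound shares with theirs the idea of charging information to regret through Fano's inequality.

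Our tools come from online learning. We use the mistake-bound predictor of Littlestone (1988), in the real-valued form of Rakhlin et al. (2015). Ben-David et al. (2009) index experts by the dates of its mistakes, which gives bounds of order dimension times $\log T$ under label noise. Our analysis identifies which of these dates actually cost $\log T$.

The trade-off between two kinds of mistakes is due to Helmbold et al. (2000) and Raman et al. (2024), who study noiseless apple tasting. The recursion in Appendix B.3 is adapted from theirs, and our rank is a real-valued counterpart of their effective width. Related ranks arise in stability theory (Bhaskar 2021), as does the extraction of ladders from trees (Hodges 1997). Our forecasts use defensive forecasting (Vovk et al. 2005), and our generic oracle uses inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020).

## 2. Problem Formulation

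A problem class consists of an arm set $\mathcal A$ and a known class $\mathcal R\subseteq[0,1]^{\mathcal A}$. An environment fixes an unknown $r\in\mathcal R$. In step $t$ it offers a nonempty menu $\mathcal A_t\subseteq\mathcal A$ of at most $K$ arms, where $K\ge2$. The menu may depend on $r$, on past pulls and rewards, and on private randomness. To keep measurability trivial, each environment uses a countable subset of $\mathcal A$, unknown to the learner.

The learner pulls $A_t\in\mathcal A_t$ and observes $Y_t\in[0,1]$, whose conditional mean given everything so far is $\mu_t=r(A_t)$. Write $r_t^*=\max_{a\in\mathcal A_t}r(a)$. Standard regret is $\sum_t(r_t^*-\mu_t)$. For a level $S\in(0,1)$, define
$$\mathrm{Regret}_S=\sum_{t=1}^T\big(\min\{S,r_t^*\}-\mu_t\big)_+ .$$
This is the usual satisficing regret in steps where $S$ is attainable, and standard regret in the other steps.

For $\Delta\in(0,1-S]$, an environment has *exceeding gap* $\Delta$ if $r_t^*\ge S+\Delta$ for all $t$. Let $V_T(S,\Delta)$ be the minimax value of $\mathbb E[\mathrm{Regret}_S]$ over these environments. We write $\mathrm{kl}$ for the Bernoulli relative entropy. We write $H(\epsilon)$ for the logarithm of the size of a smallest $\epsilon$-net of $\mathcal R$ in the supremum norm.

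**Remark 1.** Contextual bandits are the case $\mathcal A=\mathcal X\times[K]$ with menus $\{x_t\}\times[K]$, so all our upper bounds apply to them. The lower bounds use the freedom to put any two arms on a menu, as in the feature-vector formulation of contextual bandits.

**Remark 2 (Insufficiency of Existing Algorithms).** One could run SELECT with policies in the role of arms. It would then certify that a policy's *average* reward exceeds $S$. Such a policy can still fall short in a constant fraction of the steps, which gives linear satisficing regret.

## 3. SIFT: Satisficing with Insensitive Forecasts

SIFT forecasts every offered arm, and calls a learning oracle only when no forecast is clearly above $S$.

**Condition 1.** For each margin $\gamma$ used, there are a positive integer $n(\gamma)\ge H(\gamma/4)/\gamma^2$ and an algorithm $\mathrm{ALG}(\gamma)$ whose expected standard regret over $n(\gamma)$ steps is at most $3\gamma n(\gamma)$ in every environment.

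Call a finite family $\mathcal G$ of maps from arm sequences to $[0,1]$ an *$(\epsilon,n)$-cover* if, for all $r\in\mathcal R$ and $a_1,\dots,a_n$, some $g\in\mathcal G$ satisfies $|g(a_1,\dots,a_t)-r(a_t)|\le\epsilon$ for every $t\le n$. An $\epsilon$-net is an $(\epsilon,n)$-cover for every $n$.

SIFT runs in rounds. A round with margin $\gamma$ takes $\epsilon=\gamma/4$, a smallest $\epsilon$-net $\mathcal G$, weights $W_g=1/|\mathcal G|$, and a fresh copy of $\mathrm{ALG}(\gamma)$. It then repeats the following steps.

**Step 1. Forecast.** Let $\phi(x)=\mathrm{sign}(x)(|x|-\epsilon)_+$. For each offered arm $a$, put $x_g=g(\text{past pulls},a)$. Let $p(a)$ be the smallest $p\in[0,1]$ with
$$\sum_g W_g\,\phi(x_g-p)=0 .$$
It exists because the sum is continuous, nonnegative at $0$ and nonpositive at $1$.

**Step 2. Exploit or Call the Oracle.** If some arm has $p(a)\ge S+\gamma$, pull one. Otherwise pass the menu to $\mathrm{ALG}(\gamma)$, pull its choice, and report the reward to it.

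**Step 3. Update.** With $p_t=p(A_t)$, multiply each $W_g$ by $1+\frac14\phi(x_g-p_t)(Y_t-p_t)$. End the round once the oracle has been called $n(\gamma)$ times.

Steps 1 and 3 define a forecaster for any cover. It has the following guarantee, however the arms are selected.

**Lemma 1.** If $\mathcal G$ is an $(\epsilon,n)$-cover, then $\mathbb E\sum_{t\le n}(|p_t-\mu_t|-2\epsilon)_+^2\le12\log|\mathcal G|$.

The same forecaster supplies an oracle when no better one is at hand.

**Lemma 2.** If a $(\gamma/4,n)$-cover satisfies $3K\log|\mathcal G|\le\gamma^2n$, then some algorithm has expected standard regret at most $3\gamma n$ over $n$ steps.

## 4. Regret Analysis

**Theorem 1.** Assume Condition 1.

(a) With margin $\Delta/16$ in every round, SIFT has $\mathbb E[\mathrm{Regret}_S]\le\frac98\Delta\, n(\Delta/16)$ under exceeding gap $\Delta$. In particular, by Lemma 2, every class satisfies
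$$\sup_TV_T(S,\Delta)=O\big(\Delta+KH(\Delta/64)/\Delta\big).$$

(b) Use margin $\gamma_i=2^{-i}$ in round $i$. Suppose that $n_i=n(\gamma_i)$ satisfies $3n_i\le n_{i+1}\le bn_i$ for a constant $b$. Then:

- under exceeding gap $\Delta$, $\mathbb E[\mathrm{Regret}_S]=O_b(\Delta n_{i_0})$, where $i_0=\min\{i\ge1:\gamma_i\le\Delta\}$;
- in every environment, $\mathbb E[\mathrm{Regret}_S]=O_b(\gamma_{i_1}T)$, where $i_1=\min\{i\ge1:n_i\ge T\}$.

The proof, in Appendix A, follows the round-by-round scheme of Feng et al. (2024). It rests on two bounds, both conditional on the history at the start of a round with margin $\gamma$.

**Proposition 1.** The round contributes at most $9\gamma n(\gamma)$ to $\mathbb E[\mathrm{Regret}_S]$.

**Proposition 2.** Under exceeding gap $\Delta$, the round ends with probability at most $8\gamma/\Delta$.

## 5. Characterizing Constant Satisficing Regret

Total boundedness is sufficient for a constant bound, but it is not necessary. We now treat all online learnable classes.

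For $\mathcal U\subseteq\mathcal R$, the sequential fat-shattering dimension is defined recursively. Set $\dim_\epsilon\emptyset=-1$, and $\dim_\epsilon\mathcal U\ge0$ if $\mathcal U\neq\emptyset$. Set $\dim_\epsilon\mathcal U\ge s+1$ if, for some arm $a$ and number $y$, both $\{r\in\mathcal U:r(a)\le y\}$ and $\{r\in\mathcal U:r(a)\ge y+\epsilon\}$ have dimension at least $s\ge0$.

**Condition 2.** $\dim_\epsilon\mathcal R<\infty$ for every $\epsilon>0$.

This condition characterizes online learnability of $\mathcal R$ (Rakhlin et al. 2015), the usual premise of regression-based contextual bandit algorithms.

### 5.1. Defect Patterns

A *tree* of depth $k$ and width $n$ consists of arms $a_w$, for $w\in[n]\cup\dots\cup[n]^k$, and functions $r_z\in\mathcal R$, for leaves $z\in[n]^k$. For $l\le k$ and $i\in[n]$, write
$$r_z[l,i]=r_z\big(a_{(z_1,\dots,z_{l-1},i)}\big).$$

**Definition 1.** A sequence $(u_1,v_1),\dots,(u_k,v_k)$ is a *defect pattern* if, for every $n$ and $\eta>0$, some tree of depth $k$ and width $n$ satisfies
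$$|r_z[l,z_l]-v_l|\le\eta,\qquad |r_z[l,i]-u_l|\le\eta\quad(i\ne z_l)$$
for all $z$ and $l$.

Thus the first level is a pool of arms of mean $u_1$, among which one unknown *defective* arm has mean $v_1$. Once that arm is known, a second pool hides another defective arm, and so on.

For $P\subseteq[0,1]^2$, let $\rho(P)$ be the length of the longest defect pattern whose pairs all lie in $P$. The *defect rank* is
$$\rho=\rho(\mathcal D_\Delta),\qquad\mathcal D_\Delta=[S+\Delta,1]\times[0,S].$$
Trees of width two show that $\rho\le\dim_{\Delta/2}\mathcal R$.

For $v\le S<u$, define the shortfall per unit of information,
$$c(u,v)=\frac{S-v}{\mathrm{kl}(v,u)}.$$
With $c(1,v)=0$, this function is continuous. Let $\sigma_k(\Delta)$ be the supremum of $\min_lc(u_l,v_l)$ over defect patterns of length $k$ in $\mathcal D_\Delta$, and set $\sigma_k(\Delta)=0$ for $k>\rho$.

### 5.2. Upper and Lower Bounds

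**Theorem 2.** Assume Condition 2. If $\rho=0$, then $\sup_TV_T(S,\Delta)<\infty$. In general,
$$\limsup_{T\to\infty}\frac{V_T(S,\Delta)}{\log T}\le\sum_{k=1}^{\rho}\sigma_k(\Delta).$$

**Theorem 3.** For any class and any defect pattern with $u_l>S+\Delta$ and $v_l\le S$ for all $l$,
$$\liminf_{T\to\infty}\frac{V_T(S,\Delta)}{\log T}\ge\sum_lc(u_l,v_l).$$
Menus of two arms and Bernoulli rewards suffice. If the menus must be i.i.d. from a known distribution, which may depend on $T$, the lower bound $c(u_1,v_1)/3$ still holds.

The proofs are in Appendices B and C. Together they give the characterization.

**Corollary 1.** Assume Condition 2.

(a) Suppose $\sup_{r,a}r(a)<1$. For every $S$ outside a countable set, there is a critical gap $\Delta^\circ\ge0$ such that
$$V_T(S,\Delta)=O(1)\ \text{ if }\Delta>\Delta^\circ,\qquad V_T(S,\Delta)=\Theta(\log T)\ \text{ if }\Delta<\Delta^\circ .$$
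It equals the supremum of $u-S$ over defect patterns $(u,v)$ of length one with $v\le S<u$, and is $0$ if there are none.

(b) Fix any $S$. For every $\Delta$ outside a countable set, if $\rho\ge1$ and $\kappa=\max_kk\sigma_k(\Delta)$, then
$$\kappa\le\liminf_T\frac{V_T}{\log T}\le\limsup_T\frac{V_T}{\log T}\le(1+\log\rho)\,\kappa .$$

*Proof.* (a) Define $\Delta^\circ(S)$ as stated. If $\Delta>\Delta^\circ$, then $\rho=0$. The map $S\mapsto S+\Delta^\circ(S)$ is nondecreasing, so it is continuous outside a countable set. At a continuity point, $\Delta<\Delta^\circ$ gives a pattern with $v<S$ and $S+\Delta<u<1$. This pattern has $c(u,v)>0$.

(b) Each $\sigma_k$ is nonincreasing in $\Delta$. At a common continuity point, apply Theorem 3 to patterns in $\mathcal D_{\Delta'}$ and let $\Delta'\downarrow\Delta$. For the upper bound, sum $\sigma_k\le\kappa/k$ over $k\le\rho$. ∎

**Remark 3.** Condition 2 cannot simply be dropped. On $\mathcal A=[0,2)$, let $r_\theta=v<S$ on $[\theta,\theta+1)$ and $r_\theta=u\ge S+\Delta$ elsewhere, for $\theta\in[0,1]$. No five arms can each be isolated by such an interval, so $\rho=0$. Yet menus $\{x,x+1\}$, with $x$ bisecting toward a uniformly random $\theta$, force linear regret.

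### 5.3. Key Challenges

Condition 2 gives a predictor that needs only boundedly many corrections, provided the corrections are noiseless.

**Proposition 3.** Assume Condition 2 and let $\eta\in(0,1/2)$. There are a finite partition of $[0,1]$ into bins of length at most $\eta$, an integer $M$, and a deterministic predictor with values in a finite subset of $[\eta,1-\eta]$, with the following property. The predictor changes only when it is *corrected*, that is, told the bin of $r(a)$ at an arm where it is off by more than $\eta$. For every $r\in\mathcal R$, it can be corrected at most $M$ times.

With noisy rewards, the learner must guess when the corrections occur. Each guessed date costs $\log T$, so this approach does not give a constant bound.

We instead let each guess mark a few steps and describe corrections by their positions *among the marked steps*. Almost every marked step earns the correct guess a fixed amount of evidence. Few steps are therefore marked, and these positions are cheap. It remains to ensure that the costly steps get marked. The next proposition does this with only $\rho(P)$ exceptions, and only those exceptions need dates.

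**Proposition 4.** Assume Condition 2 and let $P\subseteq\mathcal D_\Delta$ be nonempty and compact. There are $\delta_P\in(0,\Delta/3)$, an integer $M$, and a deterministic rule that reads pairs $(a,p)\in\mathcal A\times[0,1]$ one at a time and flags some of them, with the following property. For $r\in\mathcal R$, define:

- a *miss* to be an unflagged pair with $(p,r(a))$ within $\ell_\infty$-distance $\delta_P$ of $P$;
- a *false alarm* to be a flagged pair with $|p-r(a)|\le\delta_P$.

If the rule is told of each miss and each false alarm after it occurs, it makes at most $\rho(P)$ misses and at most $M$ false alarms.

### 5.4. SIFT+: The Algorithm Behind Theorem 2

SIFT+ knows $S$, $\Delta$ and $T$. Fix $\xi>0$ and let $m=1+\lfloor\max_{\mathcal D_\Delta}c/\xi\rfloor$. For $j\in[m]$, put
$$P_j=\{(u,v)\in\mathcal D_\Delta:c(u,v)\ge(j-1)\xi\},\qquad\rho_j=\rho(P_j).$$
Set $\rho_0=0$. Choose $\delta>0$ so small that $4\delta\le\min_j\delta_{P_j}$ and
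$$c(u,v)\le c(\max\{u,S+\Delta\},v)+\xi\qquad\text{for }u\ge S+\Delta-3\delta,\ v\le S. \tag{1}$$
Put $\eta=\delta^3/4$. Let $M$ be large enough for Proposition 3 and for all $m$ flagging rules.

**Step 0. Create Bettors.** A bettor of type $j\in\{0,\dots,m\}$ owns a copy of the predictor and, if $j\ge1$, a copy of the flagging rule for $P_j$. It also has a fixed *script* with two parts:

- $\rho_j$ *dates* in $\{0,\dots,T\}$, where $0$ means unused;
- $2M$ *notes*, each consisting of a positive integer index and a message. A message is a bin, "false alarm", or blank.

There is one bettor for each type and script. With $B$ possible messages, a bettor whose notes have indices $i_1,\dots,i_{2M}$ starts with wealth
$$\frac1{(m+1)(T+1)^{\rho_j}}\prod_{h=1}^{2M}\frac1{B\,i_h(i_h+1)}. \tag{2}$$
These amounts sum to one.

**Step 1. Forecast.** For an offered arm, let bettor $g$ have prediction $x_g$ and wealth $W_g$. The function
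$$\Lambda(q)=\sum_gW_g\,(x_g-q)\,\mathbf 1\{|x_g-q|>\delta\}$$
is nonincreasing, and $\Lambda(\eta)\ge0\ge\Lambda(1-\eta)$. The forecast is $p=\inf\{q\ge\eta:\Lambda(q)\le0\}$. It lies in $[\eta,1-\eta]$, and the one-sided limits satisfy $\Lambda(p-)\ge0\ge\Lambda(p+)$.

**Step 2. Exploit or Call the Oracle.** Pull an arm with forecast at least $S+\Delta-3\delta$ if there is one. Otherwise call an oracle that is restarted every $n$ calls and has expected standard regret at most $\delta n/2$ per block. Appendix B.1 provides such an oracle, with $n$ independent of $T$.

**Step 3. Settle Bets.** Let $p_t$ be the pulled arm's forecast. A private coin selects $\Lambda(p_t-)$ or $\Lambda(p_t+)$, with probabilities that give the selected value mean zero. The bettors contributing to the selected limit *bet*. Thus all bettors with $|x_g-p_t|>\delta$ bet, and none with $|x_g-p_t|<\delta$ do. A bettor that bets has its wealth multiplied by
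$$Y_t\frac{x_g}{p_t}+(1-Y_t)\frac{1-x_g}{1-p_t}=1+\frac{(x_g-p_t)(Y_t-p_t)}{p_t(1-p_t)}. \tag{3}$$

**Step 4. Follow the Script.** Let $\bar p_t$ be $p_t$ rounded down to a multiple of $\delta$. The step is *marked* for a bettor if any of the following holds:

- the bettor bet;
- it has type $j\ge1$ and its rule flags $(A_t,\bar p_t)$;
- it has type $0$ and the oracle was called.

After its $i$-th marked step, the bettor delivers the messages with index $i$ to its predictor or flagging rule. After a step listed as a date, it reports a miss. A message is ignored if it contradicts the flag or leaves no consistent reward function.

## 6. Examples

The first three examples follow from Theorem 1(b), so they require no knowledge of $\Delta$ or $T$.

**1. Finite Classes.** By Lemma 2 we may take $n_i=\lceil3K\log|\mathcal R|\rceil4^i$. The regret is $O(K\log|\mathcal R|/\Delta)$ under exceeding gap $\Delta$, and $O(\sqrt{KT\log|\mathcal R|})$ in every environment.

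**2. Linear Contextual Bandits.** Let $r(a)=(1+\langle\theta,a\rangle)/2$, with $\theta$ and $a$ in the unit ball of $\mathbb R^d$. Then $H(\epsilon)\le d\log(3/\epsilon)$. The algorithm of Abbasi-Yadkori et al. (2011) has expected regret $O(d\sqrt n\log n)$ for menus of any size. We may therefore take $n_i=Cd^24^i(i+\lceil\log d\rceil)^2$ for a large integer $C$. The regret is $O(d^2\log^2(2d/\Delta)/\Delta)$ under exceeding gap $\Delta$, and $\tilde O(d\sqrt T)$ in every environment.

**3. Lipschitz Rewards.** For $L$-Lipschitz functions on $[0,1]^d$ with $L\ge1$, the standard bound $H(\epsilon)=O_d((L/\epsilon)^d)$ gives regret $O_d(KL^d/\Delta^{d+1})$.

**4. Two-Valued Classes.** Suppose Condition 2 holds and all means lie in $\{v,u\}$, with $v<S<S+\Delta<u<1$. Every pair of a pattern in $\mathcal D_\Delta$ equals $(u,v)$, so Theorems 2 and 3 coincide:
$$\lim_{T\to\infty}\frac{V_T}{\log T}=\rho\,\frac{S-v}{\mathrm{kl}(v,u)},$$
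and $V_T$ is bounded if and only if $\rho=0$. For instance, on an infinite arm set, the class with exactly $s$ good arms has $\rho=0$, although it is not totally bounded.

The remaining corollaries are proved in Appendix D.

**5. Models with Exceptions.** Let $\mathcal A$ be infinite. Let $\mathcal R_0$ be totally bounded and contain the constant functions. Let $\mathcal R$ consist of all $[0,1]$-valued functions that agree with a member of $\mathcal R_0$ outside at most $s$ arms.

**Corollary 2.** If $S+\Delta<1$, then $\displaystyle\lim_{T\to\infty}\frac{V_T}{\log T}=s\max_{0\le v\le S}\frac{S-v}{\mathrm{kl}(v,S+\Delta)}$.

**6. Infinite-Dimensional Linear Rewards.** Replace $\mathbb R^d$ in Example 2 by an infinite-dimensional Hilbert space.

**Corollary 3.** For $S=1/2$ and small $\Delta$, the limit inferior and limit superior of $V_T/\log T$ are both of order $\Delta^{-3}$.

**7. Convex Symmetric Classes.** Suppose $\mathcal R$ is convex and closed under $r\mapsto1-r$. This covers norm balls of functions centered at the constant $1/2$.

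**Corollary 4.** Exactly one of the following holds.

1. $\mathcal R$ is totally bounded, and $V_T=O(1)$ for all $(S,\Delta)$.
2. $\mathcal R$ satisfies Condition 2 but is not totally bounded. Then $V_T=O(\log T)$ for all $(S,\Delta)$, and $V_T=\Theta(\log T)$ for some $(S,\Delta)$.
3. $\mathcal R$ violates Condition 2, and $V_T=\Theta(T)$ for some $(S,\Delta)$.

## 7. Conclusion

With changing menus, exploration needs only a bounded expected number of oracle calls in every online learnable class. The growing part of satisficing regret comes from defective arms hidden among many good ones, and defect patterns measure this cost.

Three questions remain. Is the lower coefficient in Theorem 3, optimized over patterns, exact for all online learnable classes outside boundary cases? Which rates occur for nonconvex classes that violate Condition 2? Can the constant bounds of Section 6 be attained efficiently?

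# Appendix

## A. Proof of Theorem 1

(a) By Proposition 2, each round ends with probability at most $1/2$. At most two rounds start in expectation, and Proposition 1 gives the bound.

(b) Put $\beta_i=9\gamma_in_i$. Then $3/2\le\beta_{i+1}/\beta_i\le b/2$, so $\sum_{i\le j}\beta_i\le3\beta_j$.

Under exceeding gap $\Delta$, round $i_0+3+l$ ends with probability at most $2^{-l}$. Hence round $i_0+4+l$ starts with probability at most $2^{-l(l+1)/2}$. The expected regret is at most
$$\beta_{i_0+4}\Big(3+\sum_{l\ge1}(b/2)^l2^{-l(l+1)/2}\Big)=O_b(\Delta n_{i_0}).$$

In any environment, no round after $i_1$ starts. If $i_1>1$, the expected regret is at most $3\beta_{i_1}\le27b\gamma_{i_1}T$. If $i_1=1$, it is at most $T=2\gamma_1T$. ∎

### A.1. Proof of Lemma 1

The choice of $p_t$ keeps $\sum_gW_g=1$. So the product of the multipliers of any $g$ is at most $|\mathcal G|$.

Write $s=\phi(x_g-p_t)$ and call $g$ *accurate* in step $t$ if $|x_g-\mu_t|\le\epsilon$. In an accurate step,
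$$s(\mu_t-p_t)\ge s^2,\qquad|s|\ge(|p_t-\mu_t|-2\epsilon)_+ .$$
For $|x|\le1/4$ we have $1/(1+x)\le1-x+\frac43x^2$. Conditionally on the past and on $A_t$, an accurate step therefore satisfies
$$\mathbb E\Big[\frac1{1+s(Y_t-p_t)/4}\Big]\le1-\frac{s^2}4+\frac{s^2}{12}\le e^{-s^2/6}.$$

Let $Z_g$ be the product of $e^{s^2/6}/(1+s(Y_t-p_t)/4)$ over the steps $t\le n$ preceding the first inaccurate step of $g$. Accuracy is determined before $Y_t$ is drawn, so $\mathbb EZ_g\le1$.

Let $Q$ be the sum in the lemma. Some $g$ is accurate throughout, so $e^{Q/6}\le|\mathcal G|\sum_gZ_g$. Thus $\mathbb Ee^{Q/6}\le|\mathcal G|^2$, and Jensen's inequality finishes the proof. ∎

### A.2. Proof of Lemma 2

Run the forecaster with $\epsilon=\gamma/4$, and put $\nu=K/\gamma$. On a menu of $k\le K$ arms, pull $a$ with probability
$$q_a=\frac1{\lambda+\nu(\max_{a'}p(a')-p(a))},$$
where $\lambda\in[1,k]$ makes these sum to one. For a best arm $a^*$, this definition gives $p(a^*)-\sum_aq_ap(a)=(k-1/q_{a^*})/\nu$.

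Let $y_a$ be the point of $[r(a)-\gamma/2,r(a)+\gamma/2]$ nearest to $p(a)$. Put $e_a=y_a-p(a)$ and $\bar e=\sum_aq_ae_a$. Then
$$e_{a^*}-\bar e\le\frac1{\nu q_{a^*}}+\frac\nu4q_{a^*}(e_{a^*}-\bar e)^2\le\frac1{\nu q_{a^*}}+\frac\nu4\sum_aq_ae_a^2 .$$
The expected regret of the step is consequently at most $\gamma+K/\nu+\frac\nu4\sum_aq_ae_a^2$. Since $|e_a|=(|p(a)-r(a)|-\gamma/2)_+$, Lemma 1 bounds the total by $2\gamma n+3K\log|\mathcal G|/\gamma\le3\gamma n$. ∎

### A.3. Proofs of Propositions 1 and 2

Write $n=n(\gamma)$ and $e_t=(|p_t-\mu_t|-\gamma/2)_+$. Let $Q=\sum e_t^2$ over the round, and let $R$ be the standard regret of the oracle calls. Lemma 1 and Condition 1 give
$$\mathbb EQ\le12\gamma^2n,\qquad\mathbb ER\le3\gamma n .$$
The menus passed to the oracle form a valid environment for it. Early stopping is harmless because all summands are nonnegative.

If an exploitation step has regret $z>0$, then $e_t\ge z+\gamma/2$, so $z\le e_t^2/(2\gamma)$. The round therefore costs at most $\mathbb EQ/(2\gamma)+\mathbb ER\le9\gamma n$.

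In an oracle call, $\mu_t<S+3\gamma/2+e_t$. Under exceeding gap $\Delta$, this gives $\Delta\le(r_t^*-\mu_t)+3\gamma/2+e_t$. If the round ends, summing over its $n$ calls yields
$$n\Delta\le R+\tfrac32\gamma n+\sqrt{nQ}.$$
The right side has mean at most $(3+\frac32+\sqrt{12})\gamma n\le8\gamma n$. Apply Markov's inequality. ∎

## B. Proof of Theorem 2

Below, $C$ denotes finite constants that depend on neither $T$ nor the environment.

**Total wealth.** By (3), total wealth changes in step $t$ by the selected limit of $\Lambda$ times $(Y_t-p_t)/(p_t(1-p_t))$. The selected limit has conditional mean zero, and $Y_t$ has mean $\mu_t$ for either outcome of the coin. So the final total wealth $W$ satisfies $\mathbb EW=1$ and $\mathbb E\log W\le0$.

**The informed bettor.** Fix a type $j$. Consider a bettor that follows Steps 3 and 4 but receives truthful messages:

- it is told of every miss and every false alarm of its flagging rule;
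- it is corrected after each *marked* step in which its prediction $x_t$ satisfies $|x_t-\mu_t|>\eta$.

This process is adapted to the history. Let $N_j$ be its number of marked steps. Let $G_j$ be the set of steps in which it bets and is not corrected, and put
$$\Gamma_j=\mathbb E\sum_{t\in G_j}\mathrm{kl}(\mu_t,p_t).$$

By Propositions 3 and 4, on every sample path this bettor coincides with a scripted bettor whose note indices are at most $\max\{1,N_j\}$. That bettor's final wealth is at most $W$. Let $m_t$ be the informed bettor's multiplier, with $m_t=1$ when it does not bet. By (2) and Jensen's inequality,
$$\mathbb E\sum_t\log m_t\le\rho_j\log(T+1)+C\log(2+\mathbb EN_j). \tag{4}$$

**Its gains.** Whether $t\in G_j$ is determined before $Y_t$ is drawn. For $t\in G_j$ we have $|x_t-\mu_t|\le\eta$ and $|p_t-\mu_t|\ge\delta-\eta\ge\delta/2$. Hence
$$\mathrm{kl}(\mu_t,p_t)\ge\frac{\delta^2}2,\qquad\mathrm{kl}(\mu_t,x_t)\le\frac{(\mu_t-x_t)^2}{x_t(1-x_t)}\le2\eta\le\delta\,\mathrm{kl}(\mu_t,p_t).$$
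By concavity of the logarithm in (3), the conditional mean of $\log m_t$ is at least
$$\mathrm{kl}(\mu_t,p_t)-\mathrm{kl}(\mu_t,x_t)\ge(1-\delta)\,\mathrm{kl}(\mu_t,p_t).$$
There are at most $M$ other bets, each with $m_t\ge\eta$. Therefore
$$\mathbb E\sum_t\log m_t\ge(1-\delta)\Gamma_j-C,\qquad\mathbb E|G_j|\le2\Gamma_j/\delta^2. \tag{5}$$

**Its marked steps.** Call a marked step *idle* if the bettor neither bets nor is corrected. In an idle step,
$$|p_t-\mu_t|\le\delta+\eta<2\delta. \tag{6}$$

For $j\ge1$, an idle step is flagged and has $|\bar p_t-\mu_t|<3\delta\le\delta_{P_j}$. It is thus a false alarm, and $N_j\le|G_j|+2M$.

For $j=0$, an idle step is an oracle call. So $p_t<S+\Delta-3\delta$, and (6) gives $r_t^*-\mu_t>\delta$. Every oracle call is marked, so at most $1+N_0/n$ oracle blocks start. Their total expected standard regret is at most $\frac\delta2(n+\mathbb EN_0)$. Hence
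$$\mathbb EN_0\le\mathbb E|G_0|+M+\tfrac12(n+\mathbb EN_0).$$

In both cases $\mathbb EN_j\le C(1+\Gamma_j)$. Combining this with (4) and (5),
$$(1-\delta)\Gamma_j\le\rho_j\log(T+1)+C\log(2+\Gamma_j).$$
The last term is at most $\delta\Gamma_j$ plus a constant, so
$$\Gamma_j\le\frac{\rho_j\log(T+1)}{1-2\delta}+C. \tag{7}$$
Since $\rho_0=0$, we obtain $\mathbb EN_0\le C$. Oracle calls therefore contribute at most $C$ to the expected regret.

**Exploitation steps.** Let $E$ be the set of exploitation steps with $\mu_t<S$. For $t\in E$, put $p_t'=\max\{p_t,S+\Delta\}$. Let $E_j=\{t\in E:(p_t',\mu_t)\in P_j\}$, so that $E_1=E$.

For $t\in E_j$, the pair $(\bar p_t,\mu_t)$ is within $4\delta\le\delta_{P_j}$ of $P_j$. The step is thus either a miss or marked for the informed bettor of type $j$. It cannot be idle, because $p_t-\mu_t\ge\Delta-3\delta>2\delta$. So all but $\rho_j+M$ steps of $E_j$ lie in $G_j$. As $\mathrm{kl}(\mu_t,p_t)\le\log(1/\eta)$ always,
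$$\mathbb E\sum_{t\in E_j}\mathrm{kl}(\mu_t,p_t)\le\Gamma_j+C. \tag{8}$$

For $t\in E$, (1) and the definition of the $P_j$ give
$$S-\mu_t=c(p_t,\mu_t)\,\mathrm{kl}(\mu_t,p_t)\le\xi\Big(1+\sum_{j=1}^m\mathbf 1\{t\in E_j\}\Big)\mathrm{kl}(\mu_t,p_t).$$
By (7) and (8),
$$\mathbb E[\mathrm{Regret}_S]\le\frac{\xi\big(\rho+\sum_{j}\rho_j\big)}{1-2\delta}\log(T+1)+C.$$

If $\rho=0$, all $\rho_j$ vanish and the bound is constant. In general, $\rho_j\ge k$ implies $(j-1)\xi\le\sigma_k$. Therefore
$$\xi\sum_j\rho_j=\xi\sum_{k=1}^{\rho}\#\{j:\rho_j\ge k\}\le\sum_{k=1}^{\rho}(\sigma_k+\xi).$$
Divide the regret bound by $\log T$. Let $T\to\infty$, then $\delta\to0$, then $\xi\to0$. ∎

### B.1. Proof of Proposition 3 and Existence of the Oracle

Use bins of equal length $\epsilon\le\eta/2$. Let $\mathcal U$ be the set of functions consistent with all corrections so far. At arm $a$, choose a bin $I$ maximizing $\dim_\epsilon\{f\in\mathcal U:f(a)\in I\}$. Predict its midpoint, clipped to $[\eta,1-\eta]$.

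If $r(a)$ lies in $I$ or an adjacent bin, the prediction is within $\eta$ of it, also after clipping. So a correction names a bin $J$ at distance at least $\epsilon$ from $I$. If restricting to $J$ preserved $\dim_\epsilon\mathcal U$, so would restricting to $I$. The two restrictions would then witness a larger dimension for $\mathcal U$, which is impossible. Each correction thus lowers the dimension, and $M=\dim_\epsilon\mathcal R$ works.

For the oracle, put $\gamma=\delta/6$ and apply the proposition at accuracy $\gamma/4$, obtaining $B'$ bins and a bound $M'$. For each list of at most $M'$ pairs (step, bin), run the predictor with those corrections and output the listed bin's midpoint in the listed steps. This gives a $(\gamma/4,n)$-cover of size at most $(1+nB')^{M'}$. For large $n$, Lemma 2 gives regret at most $3\gamma n=\delta n/2$. ∎

### B.2. A Ramsey Lemma

A *subtree* keeps the same number of children below each retained node, in their original order.

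**Lemma 3.** Take a sequence of trees of depth $k$ whose widths tend to infinity. Along a subsequence, they have subtrees whose widths tend to infinity and on which $r_z[l,i]$ converges uniformly to numbers $u_l$, $v_l$ or $u_l'$, according as $i<z_l$, $i=z_l$ or $i>z_l$. Under Condition 2, $u_l'=u_l$, so $(u_l,v_l)_{l\le k}$ is a defect pattern.

*Proof.* We use the following *majority argument*. If the leaves of a tree of width $N$ have $b$ colors, some subtree of width $\lceil N/b\rceil$ has all its leaves of one color. To see this, give each node the most common color of its children, working upward.

We claim that for all $k,n,b$ there is an $N$ with the following property. For every $b$-coloring of the triples $(z,l,i)$ of a tree of width $N$, some subtree of width $n$ has colors depending only on $l$ and on the sign of $i-z_l$.

The case $k=0$ is trivial. For the inductive step, keep $N_1$ children of the root. Below each, color the leaf $z$ by the vector of colors of $(z,1,i)$, $i\le N_1$. Apply the majority argument and then the induction hypothesis, which is possible if $N$ is large relative to $N_1$.

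Now the color of $(z,1,i)$ is a function $\chi(z_1,i)$, and each child $i$ has a table $\theta_i$ of colors for the deeper levels. Color each pair $i<j$ of children by
$$\big(\chi(j,i),\ \chi(i,j),\ \chi(i,i),\ \theta_i\big).$$
For large $N_1$, Ramsey's theorem gives $n+1$ children whose pairs all have one color. Discarding the last child proves the claim.

Apply the claim with colors given by intervals of length $1/n$ containing $r_z[l,i]$. Let $n\to\infty$ and use compactness of $[0,1]^{3k}$. This proves the first statement.

Suppose $u_l\ne u_l'$. Take a group of siblings at level $l$ and one leaf below each. This gives arbitrarily long arrays with $f_j(a_i)$ close to $u_l$ for $j>i$ and close to $u_l'$ for $j<i$. Splitting repeatedly at the middle arm shows that $\dim_{|u_l-u_l'|/2}\mathcal R=\infty$, contrary to Condition 2. ∎

### B.3. Proof of Proposition 4

Fix a tolerance $\tau\in(0,\Delta/3)$. For $y=(a,p)$, define the disjoint sets
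$$\mathcal U_y^+=\{r\in\mathcal U:\mathrm{dist}_\infty((p,r(a)),P)\le\tau\},\qquad\mathcal U_y^-=\{r\in\mathcal U:|p-r(a)|\le\tau\}.$$
Define a property $\Phi_{i,j}(\mathcal U)$ as follows. If $i=0$ or $j=0$, it means $\mathcal U\ne\emptyset$. Otherwise, it means that some $y$ satisfies both $\Phi_{i-1,j}(\mathcal U_y^+)$ and $\Phi_{i,j-1}(\mathcal U_y^-)$. Put $k=\rho(P)$.

**Failure of $\Phi$ gives a rule.** Suppose $\Phi_{k+1,M+1}(\mathcal R)$ fails for some $\tau$ and $M$. The rule maintains a state $(\mathcal U,i,j)$ at which $\Phi$ fails, starting from $(\mathcal R,k+1,M+1)$. On input $y$ it acts as follows.

- If $\Phi_{i-1,j}(\mathcal U_y^+)$ fails, it does not flag. After a miss it moves to $(\mathcal U_y^+,i-1,j)$.
- Otherwise $\Phi_{i,j-1}(\mathcal U_y^-)$ fails, and it flags. After a false alarm it moves to $(\mathcal U_y^-,i,j-1)$.

The true $r$ stays in $\mathcal U$, so failure of $\Phi$ forces $i,j\ge1$ throughout. There are therefore at most $k$ misses and $M$ false alarms, and we take $\delta_P=\tau$.

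**$\Phi$ must fail.** Suppose instead that $\Phi_{k+1,j}(\mathcal R)$ holds for all $j$ and $\tau$.

If $\Phi_{i,j}(\mathcal U)$ holds with $i\ge1$ and $j\ge n$, unfold it $n$ times along the minus branch. This gives $y_1,\dots,y_n$ such that, for each $h\le n$, the class
$$\mathcal U^-_{y_1}\cap\dots\cap\mathcal U^-_{y_{h-1}}\cap\mathcal U^+_{y_h}$$
satisfies $\Phi_{i-1,j-h+1}$. Start from $j=(k+1)n$ and repeat inside each such class. After $k+1$ levels, pick a function from each final class. The result is a tree of depth $k+1$ and width $n$.

Let $z$ be a leaf below a node $w$, and let $z'$ be a leaf below a later sibling of $w$. By construction, $(r_{z'}(a_w),r_z(a_w))$ is within $2\tau$ of $P$. This property passes to subtrees.

Let $n\to\infty$ and $\tau\to0$, and apply Lemma 3. Since $P$ is closed, we obtain a defect pattern of length $k+1$ with all pairs in $P$. This contradicts $k=\rho(P)$. ∎

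## C. Proof of Theorem 3

Let the pattern have length $k$. Put $L=\lceil\log^2T\rceil$ and $n=\lfloor T/(kL)\rfloor$. Take a tree of width $n$ with tolerance $\eta\le\min\{T^{-2},\min_lu_l-S-\Delta\}$. Draw a leaf $z$ uniformly, and use Bernoulli rewards with mean function $r_z$.

The environment runs $k$ stages. The pool of stage $l$ consists of the $n$ children of $(z_1,\dots,z_{l-1})$. In each step, the environment offers the first two pool arms that have been pulled fewer than $L$ times in this stage. The stage ends when only one such arm remains, which takes at most $nL$ steps.

Every menu contains a nondefective arm, so the exceeding gap is $\Delta$. After the last stage, the environment repeats an earlier menu.

Consider the idealized process in which the means in stage $l$ are exactly $v_l$ and $u_l$. It can be coupled with the true process so that they differ with probability at most $T\eta$. Expected pull counts then differ by at most $T^2\eta\le1$.

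In the idealized process, $z_l$ is uniform given $z_1,\dots,z_{l-1}$ and the history before stage $l$. Condition on these, and write $(u,v)=(u_l,v_l)$. We may assume $u<1$, since otherwise $c(u,v)=0$.

Let $\mathbb P_i$ be the law of the stage when $z_l=i$, and let $\mathbb P_0$ be its law when all means equal $u$. Let $N_i$ count the pulls of arm $i$. The menu rule does not depend on $i$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=\mathrm{kl}(v,u)\,\mathbb E_iN_i .$$

Put $\bar N=\frac1n\sum_i\mathbb E_iN_i$. The events $\{N_i<L\}$ are disjoint, so their average probability $q_0$ under $\mathbb P_0$ is at most $1/n$. By Markov's inequality, $q=\frac1n\sum_i\mathbb P_i(N_i<L)\ge1-\bar N/L$. Data processing and joint convexity give
$$\mathrm{kl}(v,u)\,\bar N\ge\mathrm{kl}(q,q_0)\ge q\log n-\log2 .$$
Hence
$$\bar N\ge\frac{\log(n/2)}{\mathrm{kl}(v,u)+(\log n)/L}=(1-o(1))\frac{\log T}{\mathrm{kl}(v,u)}.$$
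Each pull of the defective arm costs at least $S-v-\eta$. Summing over the stages proves the first claim.

For i.i.d. menus, use one pool of $n=\lfloor T^{1/3}\rfloor$ arms and offer uniformly random pairs. By Chernoff and union bounds, with probability $1-o(1)$ every pair is offered at least $2L$ times. Given such a menu sequence, the events $\{N_i<L\}$ are again disjoint. The same calculation applies with $\log n\sim\frac13\log T$. ∎

## D. Proofs for the Examples

### D.1. Proof of Corollary 2

*Condition 2 holds.* Take a binary tree witnessing $\dim_\epsilon\mathcal R\ge k$, with one function at each leaf. A leaf's path is determined by two pieces of data. One is an element of an $\epsilon/3$-net of $\mathcal R_0$. The other lists the first visit to each exceptional arm on the path, with the value there to within $\epsilon/3$. So $2^k\le C(1+k\lceil3/\epsilon\rceil)^s$, which bounds $k$.

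*The rank is at most $s$.* Take a very wide tree, with tolerance $\Delta/8$, for a pattern of length $k$ in $\mathcal D_\Delta$. By the majority argument, pass to a subtree of width at least $s+k+1$ whose leaf functions are all within $\Delta/8$ of one function $f$, each outside at most $s$ arms.

Siblings are distinct arms. Comparison with a single leaf shows that $f\ge u_l-\Delta/4$ on all but $s+1$ arms of each sibling group at level $l$. We can therefore choose a path through $k$ distinct arms on which this inequality holds. Its leaf function is at most $v_l+\Delta/8$ on these arms, so all $k$ are exceptions. Thus $k\le s$.

*The coefficient.* Since $c$ is nonincreasing in $u$, Theorem 2 gives the upper bound. Modifying the constant function $u$ on $s$ arms shows that any pair $(u,v)$, repeated $s$ times, is a defect pattern. Apply Theorem 3, optimize over $v$, and let $u\downarrow S+\Delta$. ∎

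### D.2. Proof of Corollary 3

Follow a uniformly random path, with signs $\varsigma_t$, in a tree witnessing $\dim_\epsilon\mathcal R\ge k$. Then $k\epsilon\le\mathbb E\|\sum_t\varsigma_ta_t\|\le\sqrt k$. Hence $\dim_\epsilon\mathcal R\le\epsilon^{-2}$ and $\rho\le4/\Delta^2$. Pinsker's inequality gives $c\le1/(8\Delta)$ on $\mathcal D_\Delta$. Theorem 2 bounds the limit superior by $1/(2\Delta^3)$.

For the lower bound, take orthonormal vectors $e_0$ and $(e_w)$, and set
$$a_w=\frac{e_0+e_w}{\sqrt2},\qquad\theta_z=4\sqrt2\,\Delta\Big(e_0-2\sum_{l\le k}e_{(z_1,\dots,z_l)}\Big).$$
These lie in the unit ball when $32\Delta^2(1+4k)\le1$. They realize the pair $(\frac12+2\Delta,\frac12-2\Delta)$ repeated $k$ times. We can take $k$ of order $\Delta^{-2}$, and each pair has $c$ of order $1/\Delta$. Apply Theorem 3. ∎

### D.3. Proof of Corollary 4

The leaves of a tree witnessing $\dim_\epsilon\mathcal R\ge k$ give $2^k$ functions that are $\epsilon$-separated. So total boundedness implies Condition 2, and the three cases are exclusive. The upper bounds follow from Theorems 1 and 2. For the lower bounds, note that $\frac12\pm\frac12(f-f')\in\mathcal R$ whenever $f,f'\in\mathcal R$.

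**Case 2.** Take an infinite family with pairwise distances above some $\epsilon>0$. Choose two members and an arm $a_1$ where they differ by at least $\epsilon$. Pass to an infinite subfamily whose values at $a_1$ lie in an interval of length $\epsilon/2$. One of the two chosen members, call it $f_1$, takes a value at least $\epsilon/4$ from this interval.

Iterating gives $|f_j(a_i)-f_i(a_i)|\ge\epsilon/4$ for $j>i$. Lemma 3 then yields a defect pattern $(u,v)$ with $u\ne v$.

Let $f_1,\dots,f_n$ now denote the functions of a tree for this pattern, and put $g=|u-v|/2$. With the appropriate sign, the functions $\frac12\pm\frac12(f_j-f_n)$, $j<n$, realize the pattern $(\frac12,\frac12-g)$ on the first $n-1$ arms. Apply Theorem 3 with $S=\frac12-\frac g2$ and $\Delta=\frac g4$.

**Case 3.** Suppose $\dim_\epsilon\mathcal R=\infty$. Write $\dim^{\mathcal B}$ for the dimension at scale $\epsilon$ using only arms in $\mathcal B$. For nonempty classes,
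$$\dim^{\mathcal B_1\cup\mathcal B_2}\le\dim^{\mathcal B_1}+\dim^{\mathcal B_2}.$$
This follows by induction on the depth of a witnessing tree. If the two sides of its root have different pairs $(\dim^{\mathcal B_1},\dim^{\mathcal B_2})$, take their coordinatewise maximum. If the pairs are equal, the root increases one coordinate.

Pick any $f_1$ in the class. By subadditivity, we can restrict to arms on which $f_1$ varies by at most $\epsilon/4$, losing at most a factor $\lceil4/\epsilon\rceil$ in dimension. Let $a_1$ be the root of a deep witnessing tree on these arms. Keep the side whose values at $a_1$ are at least $\epsilon/2$ from $f_1(a_1)$.

Starting from a large enough depth, we can iterate any prescribed number of times. For $j>i$ this gives
$$|f_j(a_i)-f_i(a_i)|\ge\epsilon/2,\qquad|f_i(a_j)-f_i(a_i)|\le\epsilon/4 .$$
Lemma 3 yields arbitrarily long and accurate arrays with $f_j(a_i)\approx u$ for $i<j$ and $f_j(a_i)\approx u'$ for $i>j$, where $|u-u'|\ge\epsilon/4$.

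Put $g=|u-u'|/2$ and $m=2^{T+1}$, and take such an array of length $2m$. For odd $j<m$, let $r_j=\frac12\pm\frac12(f_j-f_{j+m})$. Choose the sign so that, on even-indexed arms, $r_j(a_i)\approx\frac12-g$ for $j<i<j+m$ and $r_j(a_i)\approx\frac12$ otherwise.

For even $i\le m$, exactly one arm of the menu $\{a_i,a_{i+m}\}$ is low, and it is $a_i$ precisely when $j<i$. Draw $j$ uniformly from its $2^T$ possible values, and let each successive $i$ bisect the remaining candidates.

If the approximations were exact, each offered arm would be low with conditional probability $1/2$. The coupling of Appendix C changes the resulting regret by $O(1)$. With $S=\frac12-\frac g2$ and $\Delta=\frac g4$, we get $V_T\ge gT/4-O(1)$. ∎
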